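# A Quasi-Polynomial Approximation Scheme for Splittable Replica Placement on Digraphs of Bounded Tree-width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replica placement asks for a cheapest set of servers that can take the requests of all clients, subject to hard capacities and a distance limit for each client. When requests may be split and capacities are polynomially bounded, we give a quasi-polynomial time $(1+\varepsilon)$-approximation on all directed graphs of bounded, or even polylogarithmic, tree-width. Servers may differ in cost and capacity, degrees and edge lengths are arbitrary, and no constraint is violated. Under the Exponential Time Hypothesis, this problem has no polynomial time scheme, even on trees.

We also consider the model of Arora et al., in which the network is a DAG, servers are identical, and every client is a leaf that can serve itself. There we obtain a polynomial time scheme for splittable requests when degree and tree-width are both bounded. For unsplittable requests in that model, each scheme yields the ratio $2+\varepsilon$, and we prove APX-hardness on bounded degree trees.

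**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Approximation Schemes, Hard Capacities, Tree-width, Submodularity

## 1 Introduction

A content provider must decide which nodes of a network should hold copies (replicas) of its data. A replica can handle only a limited volume of requests, and each client must be served close to where it sits. The known approximation ratios for this problem are large even on trees, and on tree-like networks they grow with the tree-width. We show that, with polynomially bounded capacities and quasi-polynomial time, the ratio need not depend on the tree-width or the degree. If requests can be split, it can be made arbitrarily close to one.

**Replica Placement Problem.** We are given a directed graph $G=(V,E)$ on $n$ nodes with non-negative integer edge lengths, and we write $d(u,v)$ for the distance from $u$ to $v$. Each node $v$ has a cost $c(v)\ge0$ and an integer capacity $W_v\ge0$. Each client $a\in A\subseteq V$ has a positive integer request $r(a)$ and an integer limit $d_{\max}(a)\ge 0$. It is *attachable* to $v$ if $d(a,v)\le d_{\max}(a)$.

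A solution opens a set $S\subseteq V$ and assigns all requests to attachable nodes of $S$, with load at most $W_v$ on each $v$. We minimize $c(S)$. Under the *Multiple* policy a request may be divided among several nodes, and under the *Single* policy it may not [6, 7]. We let $N$ be the input size when capacities and requests are written in unary, and all other numbers in binary.

We call an instance *standard* if $G$ is a DAG, the clients are its leaves (nodes without in-edges), all costs are $1$, all capacities equal $W$, and $r(a)\le W$ for every client. Arora et al. [2] study standard instances under the Single policy, with $W$ polynomially bounded. The tree-width of a digraph is that of its underlying undirected graph.

**Prior Work.** Benoit et al. [7] formulated the problem on rooted trees, including servers with different costs and capacities. For standard instances on binary trees, the Multiple policy can be solved exactly [6]. Even et al. [11] solve the one-dimensional case with unit requests exactly. For general costs and capacities on trees, the best earlier guarantee we know under the Multiple policy is the logarithmic ratio of Wolsey's greedy algorithm [20].

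For standard instances under the Single policy, a constant ratio on trees was first obtained in [3]. Arora et al. [2] achieved $2(\Delta+t+2)$ on rooted DAGs of degree $\Delta$ and tree-width $t$, which they call BDBT-DAGs. They achieved $O(\Delta+t)$ on trees of such DAGs (TBDBT-DAGs), with the value $680$ on trees. Aggarwal et al. [1] later obtained $O(t)$ for identical servers on undirected graphs with hop distances. The known lower bound of $3/2$ [7] comes from bin packing and needs exponentially large requests.

Parameterized schemes on bounded tree-width graphs are known for capacitated domination [16] and for uncapacitated covering by balls [14]. These relax the capacities and the radii, respectively.

**Our Results.** The main result allows general costs and capacities.

- Under the Multiple policy, on digraphs of tree-width at most $t$, a $(1+\varepsilon)$-approximation can be computed deterministically in time $N^{O(t^2\log^5N/\varepsilon)}$ (Theorem 9).

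The quasi-polynomial running time is unavoidable at this level of generality.

- Assume the Exponential Time Hypothesis (ETH). For some $\varepsilon_0>0$ and every $\eta>0$, the same problem has no $(1+\varepsilon_0)$-approximation in time $N^{O((\log N)^{1/2-\eta})}$, even on rooted trees (Theorem 15).

For standard instances on BDBT-DAGs, polynomial time is enough.

- Under the Multiple policy, standard instances of bounded in-degree and bounded tree-width have a polynomial time approximation scheme (Theorem 13).

For the problem of [2] itself, the ratio becomes independent of both degree and tree-width.

- Under the Single policy, standard instances with polynomially bounded $W$ have a $(2+\varepsilon)$-approximation. It takes polynomial time on BDBT-DAGs, and quasi-polynomial time on all DAGs of bounded tree-width, including TBDBT-DAGs (Theorems 9 and 13). The problem is APX-hard on trees of degree at most six with $W=O(n)$ (Theorem 16).

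We do not determine the best constant for the Single policy. We also leave open whether standard instances of unbounded degree have a polynomial time scheme under the Multiple policy.

**Discussion.** A dynamic program would have to record how much demand crosses a separator node with each possible remaining distance. There are exponentially many such histograms. Rounding them is dangerous, since a single extra unit of demand may find every reachable server full. Arora et al. [2] make room by opening the neighbors of full nodes, and this is how the degree enters their ratio.

We make room differently. We compare an unknown optimum with a greedy solution, and show that a small part of the greedy solution supplies spare capacity proportional to the difference between the two. We also show that suitably chosen histograms of the two solutions differ by a difference of two monotone functions. We keep the greedy histogram exactly and round only these two functions. The spare capacity absorbs the error.

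Guessing rounded profiles in a recursion is familiar from unsplittable flow [5]. Our main new step is to obtain monotone profiles at all, which we do by cutting the graph one node at a time.

## 2 Preliminaries

This section collects some known facts and restates feasibility in a form that survives cutting the graph. Unless stated otherwise, the policy is Multiple, $\mathrm{OPT}$ is the optimal cost, $t\ge1$ and $0<\varepsilon\le1$. Requests may be split fractionally; by flow integrality this does not change which sets are feasible. We write $\mathrm{Att}(B)$ for the set of nodes to which some client of $B$ is attachable, and $[\cdot]$ for the indicator of a condition.

**Tree-width.** Let $G$ have tree-width at most $t$. Then some set of at most $t+1$ nodes separates the remaining nodes into two sides, each of size at most $2n/3$ [18]. It can be found by enumeration in time $n^{O(t)}$. For fixed $t$, a tree-decomposition of width $t$ can be computed in linear time [8].

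**The two policies.** The following cycle cancellation argument is from [2, 3].

▶ **Lemma 1.** *In a standard instance, a Multiple solution $S$ can be turned in polynomial time into a Single solution with at most $2|S|$ replicas.*

**Proof.** Shift demand around cycles of the bipartite assignment graph, preserving all loads, until the graph is a forest. At most $|S|$ clients then have degree two or more. Serve each of them entirely at its own leaf, which no other client can use. ◀

Every Single solution is a Multiple solution. Hence a $(1+\varepsilon/2)$-approximation for Multiple gives a $(2+\varepsilon)$-approximation for Single on standard instances.

**Labeling instances.** Let $L=\{0,\dots,\ell\}$. For vectors over $L$, the symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. A function $f$ on such vectors is *submodular* if $f(\pi\wedge\pi')+f(\pi\vee\pi')\le f(\pi)+f(\pi')$.

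▶ **Definition 2** (Labeling instance)**.** A *labeling instance* is a graph with node costs and capacities, a table $b_v:L\to\mathbb Z$ for each node, and a submodular table $f_{uv}:L^2\to\mathbb Z$ for each edge. We require $b_v(0)=f_{uv}(0,0)=0$. For $S\subseteq V$ and $\pi\in L^V$, put
$$\mathrm{slack}_S(\pi)=\sum_{v\in S}W_v[\pi_v\ge1]+\sum_{v}b_v(\pi_v)+\sum_{(u,v)\in E}f_{uv}(\pi_u,\pi_v).$$
The set $S$ is *feasible* if $\mathrm{slack}_S(\pi)\ge0$ for all $\pi$. The goal is a cheapest feasible set. ◀

▶ **Lemma 3.** *A replica placement instance can be converted in polynomial time into a labeling instance with $\ell\le n^2+1$ and the same graph, costs, capacities and feasible sets.*

**Proof.** By Hall's theorem, $S$ is feasible for replica placement if and only if
$$\sum_{v\in S\cap\mathrm{Att}(B)}W_v\ \ge\ r(B)\qquad\text{for all }B\subseteq A.\tag{1}$$

Let $0=\rho_1<\dots<\rho_\ell$ list zero and all non-negative values of $d_{\max}(a)-d(a,v)$, and put $\rho_0=-\infty$. Let $\mathrm{lev}(z)$ be the largest $j$ with $\rho_j\le z$. For clients define $b_a(i)=-r(a)[\rho_i\ge d_{\max}(a)]$, and for other nodes let $b_v=0$. For edges define
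$$f_{uv}(i,j)=r(A)\cdot\max\{0,\ \mathrm{lev}(\rho_i-d(u,v))-j\}.$$
This table is submodular, because $\mathrm{lev}(\rho_i-d(u,v))$ is non-decreasing in $i$ and $\max\{0,\cdot\}$ is convex.

Suppose (1) holds, and take any $\pi$. If some edge term is positive, it is at least $r(A)$, so the slack is non-negative. Otherwise let $B=\{a:\rho_{\pi_a}\ge d_{\max}(a)\}$. If $a\in B$ is attachable to $v$, induction along a shortest path gives $\rho_{\pi_v}\ge d_{\max}(a)-d(a,v)\ge0$. Thus $\pi_v\ge1$ on $\mathrm{Att}(B)$, and (1) shows that the slack is non-negative.

Conversely, given $B\neq\emptyset$, put $\pi_v=\mathrm{lev}(\max_{a\in B}(d_{\max}(a)-d(a,v)))$. All edge terms vanish by the triangle inequality. Also, $\pi_v\ge1$ exactly on $\mathrm{Att}(B)$, and $b_a(\pi_a)=-r(a)$ for $a\in B$. So $\mathrm{slack}_S(\pi)\ge0$ implies (1) for $B$. ◀

▶ **Lemma 4.** *For all sets $S,S'$ and labelings $\pi,\pi'$,*
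$$\mathrm{slack}_{S\cup S'}(\pi\wedge\pi')+\mathrm{slack}_{S\cap S'}(\pi\vee\pi')\le\mathrm{slack}_S(\pi)+\mathrm{slack}_{S'}(\pi').\tag{2}$$
*If a non-empty family $\Pi$ of labelings is closed under $\wedge$ and $\vee$, then $S\mapsto\min_{\pi\in\Pi}\mathrm{slack}_S(\pi)$ is a non-decreasing submodular set function.*

**Proof.** The node tables satisfy (2) with equality, and the edge tables satisfy it by submodularity. The capacity term of a node in $S\cap S'$ contributes equally to both sides. A node of $S\setminus S'$ contributes $W_v[\pi_v\wedge\pi'_v\ge1]$ on the left and $W_v[\pi_v\ge1]$ on the right, and $S'\setminus S$ is symmetric. For the second claim, monotonicity is clear, and submodularity follows by applying (2) to minimizers for $S$ and $S'$. ◀

**Two subroutines.** Fix an upper bound $C\ge2$ on the total capacity, and let $\kappa=1+\lceil\log_2C\rceil$.

First, $\mathrm{slack}_S$ is submodular by (2). Its minimum, with some labels prescribed if desired, can therefore be found in polynomial time by submodular minimization over a ring family [19].

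Second, let $g$ be a non-decreasing, submodular, integer-valued function on the subsets of $Y$, with $g(\{v\})-g(\emptyset)\le C$ for all $v$. Wolsey [20] showed that the greedy algorithm finds a set $T$ with $g(T)=g(Y)$ whose cost is within a factor $1+\ln C$ of the cheapest such set. We apply this to $g(S)=\min_\pi\mathrm{slack}_S(\pi)$, which is zero on feasible sets and negative on all others. Given a feasible set $Y$, we obtain a feasible $T\subseteq Y$ costing at most $\kappa$ times the cheapest feasible subset of $Y$.

## 3 Algorithm for Bounded Tree-width Digraphs via Node Splitting

The algorithm takes a labeling instance apart by repeating one operation.

▶ **Definition 5** (Splitting and transfers)**.** Let $h$ be a node of a labeling instance $I$, and select some of its incident edges. A *transfer* is a function $\varphi:L\to\mathbb Z$ with $\varphi(0)=0$. The instance $I_\varphi$ has a new node $h'$, of cost and capacity zero, which replaces $h$ in the selected edges. The table of $h$ becomes $b_h-\varphi$, and the table of $h'$ is $\varphi$. ◀

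Labelings of $I$ correspond to labelings of $I_\varphi$ with $\pi_h=\pi_{h'}$, and have the same slack. So every set that is feasible for $I_\varphi$ is feasible for $I$, after dropping $h'$. Such transfers are standard in minimizing sums of submodular functions [15]. Our difficulty is that the transfer must be chosen before the solution is known.

▶ **Lemma 6** (Splitting lemma)**.** *Given a feasible labeling instance $I$, a node $h$ with selected edges, and an integer $p\ge1$, we can list $(n+\ell+2)^{O(p\kappa)}$ transfers such that one of them satisfies*
$$\mathrm{OPT}(I_\varphi)\le(1+2\kappa^2/p)\cdot\mathrm{OPT}(I).$$
*The running time is $(n+\ell+2)^{O(p\kappa)}$ times a polynomial in the size of $I$.*

Sections 3.1–3.3 prove this lemma. Let $\sigma_S(x,y)$ be the least slack of $S$ in $I_0$ (the split instance with the zero transfer) over labelings with $\pi_h=x$ and $\pi_{h'}=y$. Then $S$ is feasible for $I_\varphi$ exactly when
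$$\varphi(x)-\varphi(y)\le\sigma_S(x,y)\qquad\text{for all }x,y\in L.\tag{3}$$
Put $D_S(x)=\sigma_S(x,x)$. This is the least slack of $S$ in $I$ over labelings with $\pi_h=x$, so $D_S\ge0$ whenever $S$ is feasible for $I$.

### 3.1 Constructing Canonical Transfers

To each set $S$ we associate the transfer
$$\varphi_S(x)=\sum_{z=0}^{x-1}\big(\sigma_S(z+1,z)-\sigma_S(z,z)\big).$$
This is Edmonds' greedy construction [10], run along the diagonal of $L^2$.

▶ **Lemma 7.** *Let $S\subseteq U\subseteq V$.*

1. *For all $x,y$, we have $\varphi_S(x)-\varphi_S(y)\le\sigma_S(x,y)-D_S(y)$.*
2. *The functions $\varphi_U-\varphi_S$ and $D_U-D_S$ are non-decreasing, and $0\le\varphi_U-\varphi_S\le D_U-D_S\le C$.*

**Proof.** Applying (2) in $I_0$ to minimizing labelings, with $S'=S$, shows that $\sigma_S$ is submodular. Thus $\sigma_S(z+1,y)-\sigma_S(z,y)$ is non-increasing in $y$. The $z$-th summand of $\varphi_S$ is therefore at most this quantity when $z\ge y$, and at least this quantity when $z<y$.

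If $x\ge y$, summing over $y\le z<x$ gives $\varphi_S(x)-\varphi_S(y)\le\sigma_S(x,y)-\sigma_S(y,y)$. If $x<y$, summing over $x\le z<y$ gives $\varphi_S(y)-\varphi_S(x)\ge\sigma_S(y,y)-\sigma_S(x,y)$. This proves the first part.

Next let $g=\sigma_U-\sigma_S$, so that $0\le g\le C$. Take $\theta\le\theta'$ in $L^2$. Apply (2) with $S'=U$, where $\pi$ attains $\sigma_S(\theta)$ and $\pi'$ attains $\sigma_U(\theta')$. We get
$$\sigma_U(\theta)+\sigma_S(\theta')\le\sigma_S(\theta)+\sigma_U(\theta').$$
So $g$ is non-decreasing in both arguments, and in particular $D_U-D_S$ is non-decreasing. The increment of $\varphi_U-\varphi_S$ from $z$ to $z+1$ is $g(z+1,z)-g(z,z)$, which lies between $0$ and $g(z+1,z+1)-g(z,z)$. Summing these increments proves the rest. ◀

By the first part, $S$ stays feasible if we lower $\varphi_S(y)$ by any amount between $0$ and $D_S(y)$. We next make this tolerance large at little cost.

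### 3.2 Obtaining Spare Capacity

Let $O$ and $T$ be feasible for $I$, and let $U=O\cup T$. Define
$$\gamma(x)=\max\{D_U(x)-D_O(x),\ D_U(x)-D_T(x)\}.$$
By Lemma 7, $\gamma$ is non-decreasing, with integer values in $[0,C]$.

▶ **Lemma 8.** *Partition $T\setminus O$ into $p$ groups, possibly empty. We can add at most $\kappa$ of these groups to $O$ so that the resulting set $O'$ satisfies $D_{O'}(x)\ge\gamma(x)/(2p)$ for all $x$.*

**Proof.** Let $M_S(x)=\min_{z\ge x}D_S(z)$. This is the least slack in $I$ over labelings with $\pi_h\ge x$. By Lemma 4, it is non-decreasing and submodular in $S$. Since $D_O,D_T\ge0$, every $z\ge x$ satisfies $\gamma(x)\le\gamma(z)\le D_U(z)$. Hence $\gamma(x)\le M_U(x)$.

There are at most $\kappa$ integers $j\ge0$ with $2^j\le\gamma(\ell)$. For each, let $x_j$ be the least label with $\gamma(x_j)\ge2^j$. By submodularity, some group $R_j$ satisfies
$$M_{O\cup R_j}(x_j)\ \ge\ M_O(x_j)+\frac{M_U(x_j)-M_O(x_j)}{p}\ \ge\ \frac{M_U(x_j)}p\ \ge\ \frac{2^j}p.$$
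The middle inequality uses $M_O\ge0$.

Let $O'=O\cup\bigcup_jR_j$. If $2^j\le\gamma(x)<2^{j+1}$, then $x\ge x_j$, so $D_{O'}(x)\ge M_{O'}(x_j)\ge\gamma(x)/(2p)$. If $\gamma(x)=0$, the claim follows from the feasibility of $O'$. ◀

### 3.3 Listing the Transfers

Call the integers $i\cdot2^j$ with $0\le i\le8p$ and $0\le j<\kappa$ the *grid*. Rounding an integer $z\in[0,C]$ up or down to the grid changes it by at most $z/(4p)$. Indeed, if $z\le8p$ then $z$ is on the grid. Otherwise, the least $j$ with $z\le8p\cdot2^j$ satisfies $2^j<z/(4p)$.

A *staircase* is a non-decreasing function from $L$ to the grid that vanishes at $0$. It is determined by how many labels receive each grid value. So there are at most $(\ell+2)^{(8p+1)\kappa}$ staircases.

**Proof of Lemma 6.** For every set $Z$ of at most $p$ nodes, put
$$Y=Z\cup\{v:c(v)\le c(Z)/p\}.$$
If $Y$ is feasible, compute a greedy solution $T\subseteq Y$, and list $\varphi_T+\alpha'-\beta'$ for all pairs of staircases $\alpha',\beta'$. The size of the list and the running time are as claimed.

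Let $O$ be optimal for $I$. Consider the iteration in which $Z$ consists of the $p$ most expensive nodes of $O$, or $Z=O$ if $|O|\le p$. Then $O\subseteq Y$, so $c(T)\le\kappa\,c(O)$. Moreover, every node of $T\setminus O$ costs at most $c(O)/p$.

Distribute $T\setminus O$ into $p$ groups, always adding the next node to a cheapest group. Each group costs at most $(\kappa+1)c(O)/p$. Hence the set $O'$ of Lemma 8 costs at most $(1+2\kappa^2/p)c(O)$. It remains to find a listed transfer for which $O'$ is feasible.

With $U=O\cup T$, write
$$\varphi_{O'}=\varphi_T+\alpha-\beta,\qquad\text{where }\alpha=\varphi_U-\varphi_T,\quad\beta=\varphi_U-\varphi_{O'}.$$
We have $O\subseteq O'\subseteq U$. By Lemma 7, both $\alpha$ and $\beta$ are non-decreasing and lie between $0$ and $\gamma$. Round $\alpha$ down and $\beta$ up to the grid, obtaining staircases $\alpha'$ and $\beta'$. The listed transfer $\varphi=\varphi_T+\alpha'-\beta'$ satisfies
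$$0\le\varphi_{O'}-\varphi\le\frac{\gamma}{2p}\le D_{O'}.$$
The first part of Lemma 7 now gives, for all $x$ and $y$,
$$\varphi(x)-\varphi(y)\le\varphi_{O'}(x)-\varphi_{O'}(y)+D_{O'}(y)\le\sigma_{O'}(x,y).$$
By (3), $O'$ is feasible for $I_\varphi$. ◀

### 3.4 Bounded Tree-width Digraphs: Approximation Scheme

We convert the input by Lemma 3 and proceed recursively. An instance whose full node set is infeasible is rejected. An instance with at most $12(t+1)$ nodes is solved by testing all subsets.

For an instance with $n'>12(t+1)$ nodes, find a separator of size at most $t+1$ whose sides $V_1,V_2$ have at most $2n'/3$ nodes each. Split the separator nodes one after another, giving each new copy the edges to and from $V_2$. At each split, branch over all transfers listed by Lemma 6.

After these splits the instance consists of two parts with no edge between them. Each part has at most $3n'/4$ nodes and is isomorphic to a subgraph of $G$. The slack is the sum of the slacks of the parts, and the all-zero labeling of either part has slack zero. A set is therefore feasible exactly when it is feasible in both parts. We solve the parts recursively, take the union of their solutions, and return the cheapest union over all branches.

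Every returned set is feasible. Along any path of the recursion there are at most $s=O(t\log n)$ splits, and the total capacity never increases. Take $p=\lceil4s\kappa^2/\varepsilon\rceil$. By induction, the approximation ratio is at most
$$(1+2\kappa^2/p)^s\le e^{\varepsilon/2}\le1+\varepsilon.$$

The recursion tree has size $(n+\ell+2)^{O(sp\kappa)}$, and $sp\kappa=O(t^2\log^5N/\varepsilon)$. The entries of a listed transfer are bounded in absolute value by $2\ell$ times the largest absolute slack in $I_0$, plus $O(pC)$. So each split lengthens the numbers by only $O(\log(Np))$ bits. Together with Lemma 1, this proves our main theorem.

▶ **Theorem 9.** *Under the Multiple policy, replica placement on digraphs of tree-width at most $t$ has a deterministic $(1+\varepsilon)$-approximation running in time $N^{O(t^2\log^5N/\varepsilon)}$. Under the Single policy, standard instances of tree-width at most $t$ have a $(2+\varepsilon)$-approximation within the same time bound.*

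The Multiple result also covers undirected graphs, by directing each edge both ways. For example, trying all radii solves hard-capacitated $k$-center on graphs of bounded tree-width in quasi-polynomial time, with at most the optimal radius and at most $(1+\varepsilon)k$ centers.

## 4 A Polynomial Time Scheme for BDBT-DAGs

We now consider standard instances of in-degree at most $\Delta$ and tree-width at most $t$, where $\Delta\ge1$. Constants hidden by $O(\cdot)$ in this section depend only on $\Delta$ and $t$. We first show that leftover demand can be served at a price proportional to its volume. This lets us use an LP with few constraints linking different parts of the graph.

### 4.1 Serving Leftover Demand

▶ **Lemma 10.** *Suppose that $S$ serves, within its capacities, all but $e$ units of demand. Suppose also that every client with unserved demand is attachable to a node of a set $X$. Then a feasible set of size at most $|S|+|X|+\Delta e/W$ can be found in polynomial time.*

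**Proof.** Divide the unserved demand into at most $|X|+\Delta e/W$ chunks, each of volume at most $W/\Delta$ and attachable to a single node. We show that inserting a chunk at its node $v$ opens at most one replica.

If $v$ is closed, open it and assign the chunk to it. If $v$ is open, assign the chunk to it, and stop if the load is at most $W$. Otherwise $v$ is not a leaf, since a leaf serves only its own request. Every client served by $v$ is then attachable to an in-neighbor of $v$. So more than $W/\Delta$ of the load is attachable to one in-neighbor $u$. Remove exactly $W/\Delta$ of this load from $v$, which restores its capacity constraint, and insert it at $u$ in the same way. The process ends because $G$ is acyclic. ◀

We say that demand left to this lemma is *dumped* on $X$.

### 4.2 Pieces and the LP

Root a tree-decomposition of width $t$. We first find a set $T$ of size $O(\mathrm{OPT})$ to which every client is attachable, following the critical-piece idea of [2].

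Each set $\mathrm{Att}(\{a\})$ is connected in the underlying graph, so the bags meeting it form a subtree. Among the clients not yet attachable to $T$, choose one whose subtree has the deepest top bag, and add that bag to $T$. This bag meets the attachable set of every remaining client whose attachable set intersects that of the chosen one. The chosen clients thus have disjoint attachable sets, and $|T|\le(t+1)\mathrm{OPT}$.

Give node $v$ the weight $w(v)=[v\in T]+r(v)/W$, where $r(v)=0$ for non-clients. Since $r(A)\le W\cdot\mathrm{OPT}$, we have $w(V)=O(\mathrm{OPT})$.

For any $K>0$, we can delete $O(\mathrm{OPT}/K)$ nodes so that every remaining component has weight at most $K$. Repeatedly take a lowest bag whose subtree contains unmarked nodes of total weight above $K$. Delete the nodes of this bag and mark all nodes in its subtree. There are at most $w(V)/K$ rounds.

Fix an integer $q\ge2$, and put $K_i=q^{2i+1}$ for $0\le i\le q$. Let $H_i$ be the union of the deleted sets for $K_i,\dots,K_q$. Then $H_0\supseteq\dots\supseteq H_q$ and $|H_i|=O(\mathrm{OPT}/K_i)$.

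Route the assignment of an optimal solution $O$ along shortest paths. For some $i<q$, the paths that meet $H_i$ but avoid $H_{i+1}$ carry at most $r(A)/q$ demand. The algorithm tries every $i$, so we may fix this one. Write $H=H_i$, $H'=H_{i+1}$ and $K=K_i$. Then
$$|H|=O(\mathrm{OPT}/q),\qquad|H'|=O\big(\mathrm{OPT}/(q^2K)\big).$$

The *pieces* are the components of $G-H$ and the single nodes of $H$. Each has weight at most $K$. A client in a piece $P$ is attachable to some node of $(T\cap P)\cup H$, as we see by following its path to $T$.

For a piece $P$, with $a,v\in P$ and $h\in H'$, we use the following non-negative variables:

- $y(v)\le1$, the extent to which $v$ is open;
- $x(a,v)$, the demand of $a$ served locally at an attachable node $v$;
- $\mathrm{out}(a,h)$, the demand of $a$ sent through an attachable node $h$;
- $\mathrm{in}(h,v)$, the capacity of $v$ reserved for demand from $h$, where $d(h,v)<\infty$;
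- $z(a)$, the dumped demand of $a$.

They must satisfy
$$\sum_vx(a,v)+\sum_h\mathrm{out}(a,h)+z(a)=r(a),\qquad\sum_ax(a,v)+\sum_h\mathrm{in}(h,v)\le W\,y(v).$$

Each piece also has a *mode*, which imposes further conditions and fixes a *price*.

- A *core mode* is a set $R\subseteq P$ with $|R|\le qK$. It requires $y=1$ on $R$, and $x(a,v)=0$ for $v\notin R$. It permits $z(a)>0$ only if $a$ is attachable to $H$. The price is $\sum_vy(v)+(\Delta/W)\sum_az(a)$.
- The *dumping mode* requires $x=0$ and places no restriction on $z$. The price is the same expression plus $K$. The extra $K$ pays for dumping on $T\cap P$.

Treating the price as a coordinate, each mode defines a polytope. The LP chooses for each piece a point in the convex hull of its mode polytopes, and minimizes the total price. The pieces are linked by the following constraints, for all $h\in H'$ and all $\rho$:
$$\mathrm{Out}_h(\rho):=\sum_{a:\,d_{\max}(a)-d(a,h)\le\rho}\mathrm{out}(a,h)\ \le\ \sum_{v:\,d(h,v)\le\rho}\mathrm{in}(h,v)=:\mathrm{In}_h(\rho).\tag{4}$$
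For each $h$, only $O(n)$ thresholds matter. There are $n^{O(qK)}$ modes, so the usual formulation for the convex hull of a union of polytopes [4] has polynomial size for fixed $q$.

▶ **Lemma 11.** *The LP has value at most $(1+O(1/q))\mathrm{OPT}$.*

**Proof.** Let $y$ be the indicator of $O$. Send demand whose path meets $H'$ through one such node, and reserve the same amount at its server. This satisfies (4). Dump the other demand whose path meets $H$, at a price of at most $\Delta\cdot\mathrm{OPT}/q$. All remaining demand is served within its own piece.

If $|O\cap P|\le qK$, use the core mode $O\cap P$. Otherwise use the dumping mode and dump the locally served demand. This adds at most $(\Delta+1)K\le(\Delta+1)|O\cap P|/q$ to the price. Summing over the pieces proves the lemma. ◀

### 4.3 BDBT-DAGs: Rounding the LP

▶ **Lemma 12.** *An LP solution of price $\lambda$ can be converted in polynomial time into a feasible set of size at most $\lambda+O(\mathrm{OPT}/q)$.*

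**Proof.** We first replace (4) by a few constraints, using linear grouping [12]. Let $F_h=\mathrm{Out}_h(\infty)$ in the given solution, so that $\sum_hF_h\le r(A)$. If $F_h>0$, let $\rho_{h,j}$ be the least integer with $\mathrm{Out}_h(\rho_{h,j})\ge jF_h/q$, for $1\le j\le q$. The solution satisfies
$$\mathrm{In}_h(\rho_{h,j})\ge\frac{jF_h}q,\qquad\mathrm{Out}_h(\rho_{h,j}-1)\le\frac{jF_h}q,\qquad\mathrm{Out}_h(\infty)\le F_h.\tag{5}$$
If $F_h=0$, we keep only the last condition. There are $m\le(2q+1)|H'|$ constraints in all, and $mK=O(\mathrm{OPT}/q)$. By considering the last breakpoint not exceeding $\rho$, if any, we see that every solution of (5) satisfies
$$\mathrm{Out}_h(\rho)\le\mathrm{In}_h(\rho)+F_h/q\qquad\text{for all }\rho.\tag{6}$$

*Fixing the modes.* The point of each piece is a convex combination of points from its mode polytopes. Keep these points fixed, and choose new coefficients of minimum total price subject to (5). In a basic solution, the number of positive coefficients exceeds the number of pieces by at most $m$. So at most $m$ pieces use more than one mode. Put each such piece in the dumping mode and dump its locally served demand. This preserves (5) and adds at most $m(\Delta+1)K$ to the price.

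*Fixing the open nodes.* A node with $0<y(v)<1$ now has no local load. For all such nodes, let $y(v)$ vary in $[0,1]$, scaling the values $\mathrm{in}(\cdot,v)$ in proportion. Minimize $\sum_vy(v)$ subject to (5). A basic solution has at most $m$ fractional values, which we round up. Let $S=\{v:y(v)=1\}$.

*Assigning the demand.* At each $h\in H'$, dump the $F_h/q$ units of demand with the smallest remaining distance $d_{\max}(a)-d(a,h)$, or all of the demand if there is less. By (6), what remains satisfies (4). It can therefore be matched, in sorted order, to reserved capacity at nodes $v$ with $d(h,v)\le d_{\max}(a)-d(a,h)$. These assignments respect the distance limits.

Finally, apply Lemma 10, where $X$ consists of $H$ and the sets $T\cap P$ for pieces in the dumping mode. The size of the result is at most the current price plus $|H|+(\Delta/W)\sum_hF_h/q$. This is $\lambda+O(\mathrm{OPT}/q)$. ◀

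Choosing $q$ to be a large enough multiple of $\lceil1/\varepsilon\rceil$, and combining Lemmas 11, 12 and 1, gives the following.

▶ **Theorem 13.** *Fix $\Delta$, $t$ and $\varepsilon$. Standard instances of in-degree at most $\Delta$ and tree-width at most $t$ can be approximated in polynomial time within $1+\varepsilon$ under the Multiple policy, and within $2+\varepsilon$ under the Single policy.*

## 5 Lower Bounds on Trees

We finish by showing that Theorem 9 cannot be made polynomial, and that the Single policy has no polynomial time scheme, under standard assumptions. All edges in this section point towards the root.

### 5.1 Multiple Policy: Quasi-Polynomial Time Is Necessary

A *monotone covering program* has items $i$ with costs, non-decreasing vectors $a_i\in\mathbb Z_{\ge0}^R$, and a non-decreasing requirement $b\in\mathbb Z_{\ge0}^R$. It asks for a cheapest set $X$ of items with $\sum_{i\in X}a_i\ge b$.

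▶ **Lemma 14.** *A monotone covering program can be expressed as replica placement on a rooted tree under the Multiple policy, preserving solution costs. The size $N$ is polynomial in the size of the program with its vectors written in unary.*

**Proof.** Put $a_i(0)=b(0)=0$. Take a path $p_1\to\dots\to p_R$ with unit lengths, where $p_s$ has cost zero and capacity $\sum_i(a_i(s)-a_i(s-1))$.

For each item $i$, join a node $v_i$ to $p_1$ by a unit edge. It has the cost of the item and capacity $a_i(R)$. For each $s$, attach to $v_i$, by an edge of length zero, a client with request $a_i(s)-a_i(s-1)$ and limit $s$. Clients have capacity and cost zero, and those with zero request are omitted. Build one more such branch from the vector $b$, giving its top node capacity and cost zero.

We may open all path nodes, and let every open $v_i$ serve all of its clients. A remaining client with limit $s$ can use $p_1,\dots,p_s$. Opening the item set $X$ is therefore feasible exactly when $b(s)+\sum_{i\notin X}a_i(s)\le\sum_ia_i(s)$ for every $s$. This is the covering condition. ◀

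We use a standard consequence of ETH. There is a $\delta>0$ such that, for every $\eta'>0$, minimum vertex cover on $m$ vertices cannot be approximated within additive error $\delta m$ in time $2^{O(m^{1-\eta'})}$. This follows from the sparsification lemma [13], Dinur's PCP of quasi-linear size [9], and the textbook reduction from 3SAT to vertex cover.

Given a graph on $m\ge2$ vertices, divide its vertices into $k=\lceil m^{1/3}\rceil$ groups $V_1,\dots,V_k$ of size at most $g=\lceil m/k\rceil$. For each $i$, and each $Q\subseteq V_i$ covering the edges inside $V_i$, create an item of cost $g+|Q|$. The rows of the program come in blocks.

- For each $i$, there is a block with one row. Items of group $i$ have *value* $1$, and the *target* is $1$.
- For each $i<j$, there is a block with one row for each edge $e_1,e_2,\dots$ between $V_i$ and $V_j$. In row $s$, an item $Q$ of either group has value $s+[Q\text{ covers }e_s]$, and the target is $2s+1$.

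All other values are zero. Values and targets are at most $m^2$, and they are non-decreasing within a block.

Let $M=2km^2+1$. Number the blocks $\beta=0,1,\dots$, and multiply the values and targets of block $\beta$ by $M^\beta$. The scaled targets form a non-decreasing vector $b$. The vector of an item is the running maximum of its scaled values. In block $\beta$, this exceeds the scaled value by at most $m^2M^{\beta-1}$. For at most $2k$ items the total excess is below $M^\beta$. Such a set is therefore feasible exactly when its unscaled values meet every target.

A vertex cover $Q$ gives the feasible items $Q\cap V_i$, of total cost $kg+|Q|$. Conversely, a feasible set of cost $\lambda$ gives a vertex cover of size at most $\lambda-kg$. If $\lambda>2kg$, take all vertices. Otherwise there are at most $2k$ items, with at least one from each group. From a group with exactly one item take its vertex set, and from every other group take all vertices. The targets ensure that all edges are covered.

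The optimum is thus $kg$ plus the size of a minimum vertex cover, and is at most $4m$. A $(1+\delta/4)$-approximation would give additive error at most $\delta m$ for vertex cover. The tree of Lemma 14 has
$$\log N=O(g+k^2\log M)=O(m^{2/3}\log m).$$
For $0<\eta\le1/2$, time $2^{O((\log N)^{3/2-\eta})}$ is then $2^{O(m^{1-\eta/2})}$, which gives the lower bound.

▶ **Theorem 15.** *Assume ETH. There is an $\varepsilon_0>0$ such that, for every $\eta>0$, replica placement with general costs and capacities under the Multiple policy has no $(1+\varepsilon_0)$-approximation in time $N^{O((\log N)^{1/2-\eta})}$, even on rooted trees.*

### 5.2 Single Policy: APX-hardness

Petrank [17] proved that, for some constants $B$ and $\delta>0$, the following problem is NP-hard. We are given $\nu$ triples on the elements $1,\dots,\mu$, where element $j$ lies in $o_j$ triples and $1\le o_j\le B$. We must distinguish instances having an exact cover from those in which every family of disjoint triples misses at least $\delta\mu$ elements.

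We build a standard instance with unit lengths and $W=15\mu$. A leaf is *pinned* if its distance limit is $1$.

- Each triple has a *triple node* with three leaves, called *tokens*. A token of element $j$ has request $4\mu+j$.
- The triple nodes are joined in a binary tree by $\nu-1$ *merge nodes*. Each merge node also has three pinned leaves of request $4\mu$.
- Above this tree is a path of *slots*, with $o_j-1$ slots for element $j$, in increasing order of $j$. A slot of $j$ has two pinned leaves, of requests $4\mu$ and $7\mu-j$.

The limit of a token of $j$ lets it reach the top of the binary tree and exactly the slots of elements $1,\dots,j$. The resulting tree has degree at most six.

Every request is at least $4\mu$, so a node serves at most three clients. There are $3\Lambda$ clients, where $\Lambda=4\nu-2\mu/3-1$. If a slot of $j$ serves both of its pinned leaves and a token of $j'$, then the capacity forces $j'\le j$ and the distance limit forces $j'\ge j$. Hence $j'=j$.

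Given an exact cover, open its triple nodes, all merge nodes and all slots. Let each serve its own leaves, and send the remaining tokens to the slots of their elements. This uses $\Lambda$ replicas.

Conversely, consider a solution with $\Lambda+z$ replicas. Call an open node *short* if it serves fewer than three clients. There are at most $3z$ short nodes. Call a slot or merge node *regular* if it serves three clients, including all of its pinned leaves. Every irregular one is short or has a short pinned leaf.

Call an element *spoiled* if one of its slots is irregular, or if one of its tokens is served by a short or irregular node. Charging each irregular node to itself or to its short pinned leaf, every short node accounts for at most four spoiled elements. So there are at most $12z$ of them.

For an unspoiled element $j$, exactly $o_j-1$ tokens lie in its slots. Its last token is served by a triple node that serves all three of its tokens. Take all triples whose nodes serve three tokens, and discard those containing a spoiled element. The remaining triples are disjoint. Every element they miss lies in a triple with a spoiled element, so they miss at most $36Bz$ elements.

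Since $\Lambda\le4B\mu/3$, a solution with $z\le\varepsilon_1\Lambda$ yields disjoint triples missing at most $48B^2\varepsilon_1\mu$ elements. Any positive $\varepsilon_1<\delta/(48B^2)$ thus separates the two cases.

▶ **Theorem 16.** *There is an $\varepsilon_1>0$ such that approximating standard instances within $1+\varepsilon_1$ under the Single policy is NP-hard, even on rooted trees of degree at most six with unit lengths and $W=O(n)$.*
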